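# EQUAL WEIGHT KERNEL SUMS WITH OPTIMAL UNIFORM APPROXIMATION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel sums with coefficients $\pm1/n$, as in Girosi's theorem, together with at most one rounding term, are proved to attain the optimal exponent of uniform approximation for every Hölder continuous kernel on a compact path-connected domain. For continuous kernels of finite rank such sums are exact, with a number of terms linear in the rank. This applies to multiresolution projections on a cube.

**AMS Subject Classification:** 41A25, 41A46, 42C40, 52A35, 65D32

**Key Words:** statistical learning theory (SLT), equal weight sums, nonlinear widths, metric entropy, Borsuk–Ulam theorem, multiresolution analysis (MRA)

## 1. Introduction

Let $J(x,t)$ be a bounded kernel, and let $f(x)=\int_TJ(x,t)\,d\rho(t)$, where $\rho$ is a signed measure of total variation at most 1. We ask how closely $f$ can be approximated in the uniform norm by sums
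$$\frac1n\sum_{i=1}^m c_iJ(x,t_i),\qquad c_i=\pm1,\quad m=O(n).\tag{1}$$

These are the sums produced by statistical learning theory. Girosi [8] drew the nodes $t_i$ at random and obtained the error $O(\sqrt{h\ln n/n})$, with $h$ the VC dimension of $J$. Kon and Raphael [12], building on [13], carried the method over to multiresolution spaces, where this bound becomes the estimation error. They describe it as lying within a logarithm of the best bounds of its type. This leaves open what the sums (1) can achieve for a given kernel.

Rounding a real coefficient to a multiple of $1/n$ costs about $1/n$, so one expects the error to stop there, however smooth the kernel. This can indeed happen when $T$ is disconnected, or when the signs must agree with those of $\rho$. We show that there is no such barrier when $T$ is path-connected, $J$ is continuous and the signs are free. There are three results.

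The first is exact. For any continuous $F:T\to\mathbb R^n$, any probability measure $\mu$ and any integer $N\ge1$, there are nodes such that
$$\int F\,d\mu=\frac1N\Big(\sum_{i=1}^{N+n-1}F(t_i)-\sum_{i=1}^{n-1}F(t_i')\Big).\tag{2}$$
When $N=1$ the number $n-1$ cannot be lowered (Theorem 6). The case $N=n=1$ is the mean value theorem for integrals.

The second holds for every continuous kernel. If any method using $n$ continuously selected real parameters approximates the functions $f$ with error $O(n^{-\alpha})$, then so do the sums (1) (Theorem 7).

Our main result concerns kernels with polynomial covering numbers, which include the Hölder continuous ones. For each such kernel the sums (1) do as well, up to logarithms, as sums with free real coefficients of polynomial size, and as any encoding of $f$ by $n$ bits (Theorem 14 and Corollary 15).

Two consequences bear directly on [8] and [12]. On bounded sets, Girosi's exponent $1/2$ for Sobolev functions of smoothness $s>d$ becomes $s/d$. For continuous scaling functions, the estimation error of [12] can be made zero on any cube.

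One qualification is needed. If $J(x_0,\cdot)\equiv1$, then (1) takes a value in $n^{-1}\mathbb Z$ at $x_0$, while $f(x_0)=\rho(T)$. We therefore allow one further term, at a fixed node, to round the total mass. It is absent for probability measures and in the applications of Section 4.

With real coefficients, uniform rates better than $n^{-1/2}$ are known for many kernels (Mhaskar [18], Siegel [23]), and Siegel and Xu [24] reached the entropy rate in Hilbert norms. With equal weights and arbitrary $\rho$, the best general bounds known to us come from discrepancy theory (Matoušek [15], Reis and Rothvoss [21]), and they do not pass $1/n$. Faster rates have been obtained in special settings, such as spherical designs [2] and one-bit Bernstein polynomials [9]. Density theorems for sums with integer coefficients are surveyed in [3].

The closest predecessors of (2) are the averaging sets of Seymour and Zaslavsky [22] and Kane's bound [11] on their size. Kane obtains positive equal weight formulas with about $(n-1)(K+1)$ nodes, where $K$ depends on $F$ and $\mu$ and may be arbitrarily large, and he shows that this is essentially sharp. In (2), $n-1$ negative signs remove the dependence on $K$.

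Section 2 fixes notation. Section 3 contains the halving argument and the first two results. Section 4 applies them to multiresolution and Sobolev spaces. In Section 5 we bound a topological width by Morse theory and deduce the main result.

## 2. Widths and Entropy Numbers

Throughout, $\Omega$ is a set and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. The space $T$ is a compact path-connected metric space with a base point $t_0$. The kernel $J:\Omega\times T\to\mathbb R$ is normalized so that $|J|\le1$, and its sections $J_t=J(\cdot,t)$ depend continuously on $t$ in the norm $\|\cdot\|_\infty$.

For a signed Borel measure $\rho$ on $T$, with total variation $\|\rho\|$, we write $J\rho(x)=\int J(x,t)\,d\rho(t)$. The class to be approximated is
$$B=\{J\rho:\|\rho\|\le1\}.$$

**Definition 1.** An *equal weight sum* of weight $1/N$ and length $m$ is a function
$$\tilde f=bJ_{t_0}+\frac1N\sum_{i=1}^mc_iJ_{t_i},\qquad c_i=\pm1,\quad |b|\le\frac1{2N}.\tag{3}$$
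The nodes $t_i\in T$ may repeat. We put $E_n=\sup_{f\in B}\inf\|f-\tilde f\|_\infty$, with the infimum over sums of weight $1/n$ and length at most $5n$.

**Definition 2.** The *entropy number* $\epsilon_n$ is the infimum of those $r$ for which $B$ can be covered by $2^{n-1}$ balls of radius $r$. The *manifold width* [4] is
$$\delta_n=\inf_{a,M}\ \sup_{f\in B}\|f-M(a(f))\|_\infty ,$$
where $a:B\to\mathbb R^n$ is continuous and $M$ maps $\mathbb R^n$ to bounded functions on $\Omega$. Finally,
$$\beta_n=\sup_\Gamma\ \min_{u\in S^n}\|\Gamma(u)\|_\infty ,$$
where $\Gamma$ ranges over the continuous odd maps from the sphere $S^n\subset\mathbb R^{n+1}$ into $B$.

Restricting $\Gamma$ to an equator shows that $\beta_n$ is non-increasing. The next lemma is the usual argument for lower bounds on widths [4].

**Lemma 3.** *We have $\beta_n\le\delta_n$. In particular $\beta_n=0$ if the sections $J_t$ span a space of dimension at most $n$. Also, $\beta_n\le r$ if there is a continuous odd map $a:B\to\mathbb R^n$ such that $a(f)=0$ implies $\|f\|_\infty\le r$.*

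*Proof.* Given $\Gamma$ and a continuous $a$, the Borsuk–Ulam theorem provides $f=\Gamma(u)$ with $a(f)=a(-f)$. One of $\pm f$ is at distance at least $\|f\|_\infty$ from $M(a(f))$, so $\beta_n\le\delta_n$. If $a$ is odd, then $a(f)=0$, which gives the last assertion. □

## 3. Sharpening of Girosi's Result and Exact Formulas

An *integer measure* is a finite sum of signed unit point masses $\pm[t]$. We will approximate a large multiple of $\rho$ by an integer measure and then divide it by two repeatedly.

Repeated halving is standard in discrepancy theory [14]. The division below uses the method of Hobby and Rice [10], with the odd map of Pinkus [20]. Keeping the simpler of the two halves is an idea of Stromquist and Woodall [25].

**Lemma 4.** *Let $\nu$ be an integer measure with $\nu(T)$ even, and let $k\ge1$. There is an integer measure $\nu'$ with*
$$\nu'(T)=\tfrac12\nu(T),\qquad \|\nu'\|\le\tfrac12\|\nu\|+k,\qquad \|J\nu'-\tfrac12J\nu\|_\infty\le\big(\tfrac12\|\nu\|+k\big)\beta_k .$$

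*Proof.* Take a path $[0,1]\to T$ through the atoms of $\nu$, and lift each atom to one of its preimages. Restricting the kernel to the path does not increase $\beta_k$, and pushing a measure forward does not increase its norm. So we may assume $T=[0,1]$.

Since $\nu(T)$ is even, an even number of points carry odd mass. Call them $a_1<b_1<\dots<a_q<b_q$, and let $I=\bigcup_j[a_j,b_j)$. For $0\le r\le1$ put
$$\pi_r=\sum_{j=1}^q\big([\min(b_j,r)]-[\min(a_j,r)]\big).$$
This is minus the distributional derivative on $\mathbb R$ of the indicator of $I\cap[0,r)$, and $J\pi_r$ is continuous in $r$.

For $u\in S^k$ let $r_0=0$, $r_i=u_1^2+\dots+u_i^2$, and
$$\zeta_u=\sum_{i=1}^{k+1}\operatorname{sgn}(u_i)\,(\pi_{r_i}-\pi_{r_{i-1}}).$$
The map $u\mapsto J\zeta_u$ is odd. It is continuous because the $i$th difference vanishes when $u_i=0$.

The measure $-\zeta_u$ is the derivative of a step function which vanishes off $I$, equals $\pm1$ on $I$, and has at most $k$ jumps in the interior of $I$. Hence $\zeta_u$ has total mass 0, has mass $\pm1$ at every $a_j$ and $b_j$, and has at most $k$ other atoms, each of mass $\pm2$. In particular $\|\zeta_u\|\le\|\nu\|+2k$. By the definition of $\beta_k$, there is a $u$ with
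$$\|J\zeta_u\|_\infty\le(\|\nu\|+2k)\beta_k.$$

The masses of $\nu$ and $\zeta_u$ have the same parity at every point. So both measures $\nu_\pm=\frac12(\nu\pm\zeta_u)$ are integer measures, and both satisfy the first and third requirements. Moreover,
$$\|\nu_+\|+\|\nu_-\|=\sum_t\max\big(|\nu(\{t\})|,|\zeta_u(\{t\})|\big)\le\|\nu\|+2k .$$
The one of smaller norm also satisfies the second. □

Each division adds at most $k$ nodes, and every later division halves that excess. The next proposition adds up these contributions.

**Proposition 5.** *Let $\rho$ be a finite signed measure with $\rho(T)\in\mathbb Z$. Let $k_1,k_2,\dots$ be positive integers with $\kappa=\sum_i2^{-i}k_i<\infty$. There is an integer measure $\nu$ with $\nu(T)=\rho(T)$ and*
$$\|\nu\|<\|\rho\|+2\kappa,\qquad \|J\rho-J\nu\|_\infty\le(\|\rho\|+2\kappa)\sum_{i\ge1}\beta_{k_i}.$$

*Proof.* Let $\rho=\rho^+-\rho^-$ be the Jordan decomposition, and fix $\eta>0$. By uniform continuity of $t\mapsto J_t$, we can replace $\rho^\pm$ by finitely supported positive measures of the same masses, changing $J\rho^\pm$ by less than $\eta/4$.

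Multiply these measures by $2^L$, and round each atom up or down so that the totals are $\lfloor2^L\rho^\pm(T)\rfloor$. The two numbers $2^L\rho^\pm(T)$ have the same fractional part. For large $L$, the difference $\nu_L$ of the rounded measures therefore satisfies
$$\nu_L(T)=2^L\rho(T),\qquad\|\nu_L\|\le2^L\|\rho\|,\qquad\|J\rho-2^{-L}J\nu_L\|_\infty<\eta .$$

For $i=L,\dots,1$, obtain $\nu_{i-1}$ from $\nu_i$ by Lemma 4 with $k=k_i$. This is allowed because $\nu_i(T)=2^i\rho(T)$ is even. With $v_i=2^{-i}\|\nu_i\|$, the lemma gives
$$v_{i-1}\le v_i+2^{1-i}k_i\le\|\rho\|+\sum_{j=i}^L2^{1-j}k_j<\|\rho\|+2\kappa$$
and
$$\|2^{1-i}J\nu_{i-1}-2^{-i}J\nu_i\|_\infty\le(v_i+2^{1-i}k_i)\beta_{k_i}\le(\|\rho\|+2\kappa)\beta_{k_i}.$$
Summing over $i$, we see that $\nu_0$ has the required properties, apart from an extra $\eta$ in the error.

Now let $\eta\to0$. Along a subsequence the numbers of positive and negative terms of $\nu_0$ are constant, and the nodes converge in $T$. The limit is the required $\nu$. □

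The first consequence is a Carathéodory theorem with coefficients $\pm1$. Applied to $A=F(T)$, it gives (2).

**Theorem 6.** *Let $A\subset\mathbb R^n$ be path-connected, let $y$ lie in its convex hull, and let $N\ge1$ be an integer. There are $a_i,a_i'\in A$ with*
$$Ny=\sum_{i=1}^{N+r}a_i-\sum_{i=1}^{r}a_i',\qquad r=n-1.$$
*For $N=1$ the statement fails with any smaller $r$. For every $N$ it fails with $r<\lfloor n/2\rfloor$.*

*Proof.* Write $y$ as a finite convex combination of points of $A$, and take a path $\gamma:[0,1]\to A$ through them. Then $y=\int\gamma\,d\mu$ for a probability measure $\mu$. After scaling, the coordinates of $\gamma$ form a kernel on $\{1,\dots,n\}\times[0,1]$ with $\beta_n=0$.

Apply Proposition 5 to $\rho=N\mu$ with all $k_i=n$. We obtain an integer measure $\nu$ with $\int\gamma\,d\nu=Ny$, total mass $N$, and $\|\nu\|<N+2n$. Its negative part thus has mass at most $n-1$. Adding cancelling pairs gives the stated form.

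For the lower bounds let $\mathbf e_i$ be the coordinate vectors. If $A$ is the union of the segments $[0,\mathbf e_i]$ and $y=n^{-1}\sum_i\mathbf e_i$, then each coordinate needs a positive term of its own. So $r\ge n-1$ when $N=1$.

Next let $q=\lfloor n/2\rfloor\ge1$, and let $A$ be the union of the arcs
$$\{\tau\mathbf e_i+\tau(1-\tau)\mathbf e_{q+i}:0\le\tau\le1\},\qquad 1\le i\le q.$$
Take $y=(2qN)^{-1}\sum_{i\le q}\mathbf e_i$. For $i\le q$ the $i$th coordinate of $Ny$ is not an integer, so some term lies in the interior of the $i$th arc. Coordinate $q+i$ of $Ny$ is zero, so some such term is negative. Hence $r\ge q$. □

For kernels of infinite rank we let the numbers $k_i$ grow.

**Theorem 7.** *For all integers $N,k\ge1$ and every $f=J\rho$ with $\|\rho\|\le1$, there is an equal weight sum $\tilde f$ of weight $1/N$ and length at most $N+4k$ with*
$$\|f-\tilde f\|_\infty\le\frac{N+4k+1}{N}\sum_{i\ge0}\beta_{\lfloor(3/2)^ik\rfloor}.$$
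*If $\rho$ is a probability measure, we may take $b=0$ and fewer than $2k$ negative signs. In particular,*
$$E_n\le6\sum_{i\ge0}\beta_{\lfloor(3/2)^in\rfloor},\tag{4}$$
*and for every $\alpha>0$, $\delta_n=O(n^{-\alpha})$ implies $E_n=O(n^{-\alpha})$.*

*Proof.* Choose $|b|\le1/(2N)$ so that $\rho'=N(\rho-b[t_0])$ has integer total mass. Then $\|\rho'\|\le N+\frac12$. Apply Proposition 5 to $\rho'$ with $k_i=\lfloor(3/2)^{i-1}k\rfloor$, so that $\kappa\le2k$, and put $\tilde f=bJ_{t_0}+N^{-1}J\nu$. The integer $\|\nu\|$ is less than $N+\frac12+4k$, hence at most $N+4k$.

For a probability measure we have $b=0$, $\nu(T)=N$ and $\|\nu\|<N+4k$, which bounds the number of negative signs. Taking $N=k=n$ gives (4), and the last assertion follows from Lemma 3. □

**Remark.** Taking $k$ to be a small multiple of $N$ shows that, for probability measures, any fixed proportion of negative signs suffices for these power rates. Some negative signs are necessary (compare [11, Proposition 8]). Let $J(x,t)=t(1-xt)$ on $[0,1]^2$, a kernel of rank two, and let $\rho=(1-\frac1{2N})[0]+\frac1{2N}[1]$. If $N^{-1}\sum_{i\le N}J_{t_i}$ has error $\eta$, evaluation at $x=0$ and $x=1$ gives
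$$\Big|\sum t_i-\tfrac12\Big|\le N\eta,\qquad\sum t_i(1-t_i)\le N\eta .$$
Since $\operatorname{dist}(t,\mathbb Z)\le2t(1-t)$ on $[0,1]$, it follows that $\eta\ge1/(6N)$.

## 4. MRA and Wavelet Applications

Let $\{V_j\}$ be an MRA on $\mathbb R^d$ with a real, continuous, compactly supported orthonormal scaling function $\phi$. The orthogonal projection $P_j$ onto $V_j$ has kernel
$$P_j(x,t)=2^{jd}\sum_{k\in\mathbb Z^d}\phi(2^jx-k)\phi(2^jt-k).$$
As in [12], $l$ is the number of integer translates of $\phi$ whose supports meet the open unit cube, and $g\in L^2(\mathbb R^d)$ is a positive continuous weight.

**Corollary 8.** *Let $Q$ be a cube with integer vertices, let $j\ge0$, and put $n=l\,2^{jd}|Q|$. For every non-zero $f\in L^2(\mathbb R^d)$ and every integer $N\ge1$, there are $m\le N+2n$ nodes $t_i$ and signs $c_i$ with*
$$P_jf(x)=\frac{\|fg\|_{L^1}}{N}\sum_{i=1}^mc_i\frac{P_j(x,t_i)}{g(t_i)}\qquad\text{for all }x\in Q .$$

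*Proof.* Let $\Omega=Q$. Let $T$ be a closed cube so large that $P_j(x,t)=0$ whenever $x\in Q$ and $t$ is outside the interior of $T$, and let $t_0$ be a vertex of $T$. Up to normalization, take $J(x,t)=P_j(x,t)/g(t)$. Then $J_{t_0}=0$. The sections span a space of dimension at most $n$, so $\beta_n=0$.

Let $\rho$ have density $Nfg/\|fg\|_{L^1}$ on $T$, together with an atom of size at most $\frac12$ at $t_0$ that makes its total mass an integer. Proposition 5, with all $k_i=n$, gives $J\nu=J\rho$ and $\|\nu\|<N+\frac12+2n$. □

Thus the estimation error vanishes on $Q$, and only the approximation error remains. For $f$ in the Sobolev space $\mathcal L^2_s$, $s>d/2$, and wavelets satisfying $\int|\widehat\psi^\lambda(\xi)|^2|\xi|^{-2s}d\xi<\infty$, one has $\|f-P_jf\|_\infty=O(2^{-j(s-d/2)})$ [12, proof of Theorem 11]. So $m$ terms give the error $O(m^{-(s-d/2)/d})$ on $Q$. For comparison, the best choice of level in the global weighted bound of [12] gives the exponent $(s-d/2)/(2s+d)$, which is always below $1/2$.

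We turn to Girosi's original setting. Let $G_s$ be the Bessel kernel, defined by $\widehat G_s(\xi)=(1+|\xi|^2)^{-s/2}$. For $s>d$ it is continuous and vanishes at infinity.

**Corollary 9.** *Let $s>d$ and let $Q\subset\mathbb R^d$ be bounded. For every $f=G_s*\rho$ with $\rho\in L^1(\mathbb R^d)$ and every $n\ge1$, there are $m\le5n$ nodes and signs with*
$$\sup_{x\in Q}\Big|f(x)-\frac{\|\rho\|_{L^1}}n\sum_{i=1}^mc_iG_s(x-t_i)\Big|\le C(s,d,Q)\,\|\rho\|_{L^1}\,n^{-s/d}.$$

*Proof.* Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to 1 on $Q$. Let $\Omega=\mathbb R^d$, $T=\mathbb R^d\cup\{\infty\}$ and $t_0=\infty$. Up to normalization, let $J(x,t)=\chi(x)G_s(x-t)$ and $J_\infty=0$. Terms at $\infty$ can be discarded, so by Theorem 7 it suffices to prove $\beta_n=O(n^{-s/d})$. We use wavelet compression, as in [5].

The function $G_s$ lies in the Besov space $B^s_{1,\infty}$. This space has a translation-invariant norm, and multiplication by $\chi$ is bounded on it [26]. Hence $B$ is a bounded subset of it.

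Expand $h\in B$ in compactly supported orthogonal wavelets $\psi^\lambda(2^jx-k)$, $j\ge0$, of smoothness greater than $s$, counting the scaling functions with level 0. Let $a_j(h)$ be the vector of the $O(2^{jd})$ coefficients at level $j$ whose basis functions meet the support of $\chi$. These vectors are linear and continuous in $h$. The wavelet description of Besov spaces [17] and the bounded overlap of supports give
$$\|a_j(h)\|_1\le C2^{-j(s-d)},\qquad\|h\|_\infty\le C\sum_j\|a_j(h)\|_\infty .$$

For a finite vector $a$ and an integer $r\ge0$, let $\tau$ be the $(r+1)$st largest of the $|a_i|$, or 0 if there is none. Put
$$\tilde a_i=\operatorname{sgn}(a_i)(|a_i|-\tau)_+,\qquad Y_r(a)=\Big(\sum_ii^p\,\tilde a_i\Big)_{p=0}^{r-1}.$$
The map $Y_r$ is continuous and odd. The vector $\tilde a$ has at most $r$ non-zero entries, so by the Vandermonde determinant $Y_r(a)=0$ forces $\tilde a=0$. In that case $\|a\|_\infty\le\|a\|_1/(r+1)$.

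Fix $q\ge0$. Encode $h$ by the vectors $a_j(h)$ for $j\le q$, and by $Y_{r_j}(a_j(h))$ for $j>q$, where $r_j=\lfloor2^{qd-(j-q)(s-d)/2}\rfloor$. This continuous odd map has $O(2^{qd})$ components. Where it vanishes,
$$\|h\|_\infty\le C\sum_{j>q}\frac{2^{-j(s-d)}}{r_j+1}\le C'2^{-qs}.$$
Lemma 3 completes the proof. □

**Remark.** The exponent $s/d$ is that of the nonlinear widths of Sobolev and Besov balls [4], [5]. For the Gaussian $e^{-|x-t|^2}$, with $x$ in a cube and $T$ as above, the sections are uniformly bounded and analytic on a complex neighborhood of the cube. Chebyshev interpolation then gives $\delta_n\le Ce^{-cn^{1/d}}$, and (4) gives a bound of the same form for $E_n$.

## 5. Main Result

Theorem 7 compares equal weight sums with continuous methods. Best approximations with real coefficients need not depend continuously on $f$, so to compare with these we must bound $\beta_n$ by a metric quantity. We do so under a covering number condition.

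**Definition 10.** The kernel $J$ has *capacity* $D\ge1$ if, for every $0<\eta\le1$, each of the families $\{J(\cdot,t)\}_{t\in T}$ and $\{J(x,\cdot)\}_{x\in\Omega}$ contains an $\eta$-net in the uniform norm with at most $(2/\eta)^D$ elements.

We write $\sigma_n$ for the supremum of the $n$th singular values of the matrices
$$\big(\sqrt{p_i}\,J(x_i,t_j)\sqrt{q_j}\big)_{i,j=1}^M,\tag{5}$$
over all $M$, all points $x_i\in\Omega$, $t_j\in T$, and all probability vectors $p,q$. Singular values of index greater than $M$ are zero.

If $\Omega$ and $T$ are bounded subsets of Euclidean spaces and $J$ is Hölder continuous, then $J$ has finite capacity. Matrices weighted as in (5) also occur in discrepancy theory [16].

**Lemma 11.** $\sigma_n\le\min(n^{-1/2},4\epsilon_n)$.

*Proof.* A matrix $Z$ of the form (5) has Frobenius norm at most 1, which gives the first bound.

Suppose its $n$th singular value is $\sigma>0$, so that $\|Zv\|_2\ge\sigma\|v\|_2$ on some $n$-dimensional subspace. For $v$ in this subspace let $h_v=\sum_j\sqrt{q_j}\,v_jJ_{t_j}$. Then $h_v\in\|v\|_2B$ by the Cauchy–Schwarz inequality, and $\|h_v\|_\infty\ge\|Zv\|_2\ge\sigma\|v\|_2$. So $B$ contains the ball of radius $\sigma$ in an $n$-dimensional space.

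By comparison of volumes, this ball contains $2^n$ points at mutual distances greater than $\sigma/2$. In any cover by $2^{n-1}$ balls two of these points share a ball. Hence $\epsilon_n\ge\sigma/4$. □

The key step is a Borsuk–Ulam theorem for matrices. Its proof follows the pattern of Andreotti and Frankel [1], in which a bound on Morse indices limits the dimension of a space. The function $H$ below is the hyperbolic entropy of [7]. Related topological invariants of sign matrices are studied in [6], [27].

We use two facts from Milnor [19, Corollary 6.8 and §3]:

— a bounded smooth function on a manifold can be approximated by a Morse function, uniformly everywhere and in $C^2$ on a given compact set;

— a compact sublevel set of a Morse function at a regular value has the homotopy type of a CW complex with one $i$-cell for each critical point of index $i$ that it contains.

Below, $D_p$ denotes the diagonal matrix with diagonal $p$.

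**Proposition 12.** *Let $A$ be a real $M\times M$ matrix, let $k\ge1$, and let $\sigma>0$. Suppose that for all probability vectors $p,q$, the $k$th singular value of $D_p^{1/2}AD_q^{1/2}$ is less than $\sigma$. Then for every continuous odd map $\gamma$ from $S^k$ to the unit ball of $\ell_1^M$, there is a $u$ with*
$$\|A\gamma(u)\|_\infty\le3\sigma\ln(3M).$$

*Proof.* Put $L=\ln(3M)$, and suppose that $\|A\gamma(u)\|_\infty>3\sigma L$ for all $u$. After multiplying $\gamma$ by a constant slightly less than 1, we may assume that its image lies in $U=\{a:\|a\|_1<1\}$. On $U$ define the smooth even functions
$$F(a)=\sigma\ln\Big(\frac1M\sum_i\cosh\frac{(Aa)_i}{\sigma}\Big),\qquad H(a)=\sum_i\int_0^{a_i}\operatorname{arsinh}(Mv)\,dv,$$
$$R(a)=-\sum_{\xi\in\{\pm1\}^M}\ln(1-\xi\cdot a).$$
All three vanish at 0. The functions $F$ and $H$ are bounded on $U$, with $F(a)\ge\|Aa\|_\infty-\sigma L$ and $H(a)\le L$. The function $R$ is convex and tends to $+\infty$ at the boundary of $U$.

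It follows that $F-2\sigma H>0$ on the compact set $\gamma(S^k)$. Fix $\eta>0$ so small that
$$\Phi=F-2\sigma H-\eta R$$
is also positive there.

We next estimate the Hessian of $\Phi$ at a point $a\in U$. Differentiating twice gives $\nabla^2F\preceq\sigma^{-1}A^{\mathsf T}D_pA$, where $p$ is the probability vector proportional to $\cosh((Aa)_i/\sigma)$. The matrix $\nabla^2H$ is diagonal with entries $1/w_i$, where $w_i=(a_i^2+M^{-2})^{1/2}$. Since $\sum_iw_i\le2$, we have $\nabla^2H\succeq\frac12D_q^{-1}$, where $q$ is the probability vector proportional to $w$. With $Z=D_p^{1/2}AD_q^{1/2}$, this yields
$$D_q^{1/2}\,\nabla^2\Phi\,D_q^{1/2}\preceq\sigma^{-1}(Z^{\mathsf T}Z-\sigma^2I).$$
Thus at every point of $U$, the Hessian of $-\Phi$ is positive definite on a subspace of codimension at most $k-1$.

Since $\Phi(0)=0$, the map $a\mapsto-a$ acts freely on $\{\Phi>0\}$. Let $W$ be the quotient manifold. The function $\Phi$ descends to a bounded function on $W$. Let $4c$ be its minimum on $\gamma(S^k)$. The set $W_0=\{\Phi\ge c\}\subset W$ is compact.

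The Hessian property above is open, so we can choose a Morse function $\Psi$ on $W$ with $|\Psi+\Phi|<c$ whose critical points in $W_0$ all have index at most $k-1$. Take a regular value $z\in(-3c,-2c)$, and let $W_1=\{\Psi\le z\}$. This is a closed subset of $W_0$, and it contains the image of $\gamma$. It has the homotopy type of a complex of dimension at most $k-1$, so $H^k(W_1;\mathbb Z_2)=0$.

On the other hand, $\gamma$ induces a map $\mathbb{RP}^k\to W_1$ which pulls the double cover of $W_1$ back to $S^k\to\mathbb{RP}^k$. The class of this cover in $H^1(W_1;\mathbb Z_2)$ therefore pulls back to the generator of $H^1(\mathbb{RP}^k;\mathbb Z_2)$, whose $k$th power is non-zero. This is a contradiction. □

Let $\omega(\tau)=\tau\ln(e/\tau)$, with $\omega(0)=0$. On $[0,1]$ this function is increasing and satisfies $\omega(\tau\theta)\le\omega(\tau)\omega(\theta)$.

**Corollary 13.** *If $J$ has capacity $D$, then $\beta_k\le10D\,\omega(\sigma_k)$ for all $k\ge1$.*

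*Proof.* Fix $0<\eta\le1$ and let $M=\lfloor(2/\eta)^D\rfloor$. Let $x_1,\dots,x_M$ and $t_1,\dots,t_M$ index the two $\eta$-nets, with repetitions if necessary. Put $A=(J(x_i,t_j))$ and $h_a=\sum_ja_jJ_{t_j}$. Every element of $B$ is within $\eta$ of some $h_a$ with $\|a\|_1\le1$. For such $a$ we also have $\|h_a\|_\infty\le\|Aa\|_\infty+\eta$.

Let $\Gamma:S^k\to B$ be continuous and odd. The open sets $\{u:\|\Gamma(u)-h_a\|_\infty<2\eta\}$, for $\|a\|_1\le1$, cover $S^k$. A partition of unity gives a continuous map $\gamma$ into the unit ball of $\ell_1^M$ with $\|\Gamma(u)-h_{\gamma(u)}\|_\infty<2\eta$ for all $u$. Replacing $\gamma(u)$ by $\frac12(\gamma(u)-\gamma(-u))$ preserves this bound and makes $\gamma$ odd.

Proposition 12 applies with every $\sigma>\sigma_k$, so
$$\beta_k\le3\eta+3\sigma_k\big(\ln3+D\ln(2/\eta)\big).$$
Take $\eta=\sigma_k$, or let $\eta\to0$ if $\sigma_k=0$. □

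We can now state the main result. Part (c) converts any bound for real coefficients into a bound for equal weights.

**Theorem 14.** *Let $J$ have capacity $D$, and let $0<\eta\le1$. There is an absolute constant $C$ for which the following hold.*

*(a) If $\epsilon_n\le\eta$, then*
$$E_n\le CD\,\eta\ln^2(e/\eta).\tag{6}$$

*(b) If $\epsilon_n=O(n^{-\alpha})$ for some $\alpha>0$, or merely $\sigma_n=O(n^{-\alpha})$, then $E_n=O(n^{-\alpha}\ln n)$.*

*(c) Suppose every $f\in B$ is within $\eta$ of a sum $\sum_{i=1}^ma_iJ_{t_i}$ with real coefficients satisfying $\sum_i|a_i|\le\Lambda$, where $\Lambda\ge1$. Then $\epsilon_n\le3\eta$, and (6) holds, for all*
$$n\ge CD\,m\ln(2m\Lambda/\eta).$$

*Proof.* Put $n_i=\lfloor(3/2)^in\rfloor$, so that $n_i\ge\frac12(3/2)^in$. By (4) and Corollary 13,
$$E_n\le60D\sum_{i\ge0}\omega(\sigma_{n_i}).\tag{7}$$

(a) Let $\tau=\min(1,4\eta)$. By Lemma 11,
$$\sigma_{n_i}\le\min\big(\tau,\sqrt2\,(2/3)^{i/2}\big).$$
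Let $i_0$ be the least index with $\sqrt2\,(2/3)^{i_0/2}\le\tau$. Then $i_0=O(\ln(e/\tau))$. Each term of the sum in (7) with $i<i_0$ is at most $\omega(\tau)$. The remaining terms add up to at most
$$\omega(\tau)\sum_{i\ge0}\omega\big((2/3)^{i/2}\big)=O(\omega(\tau)).$$
Since $\eta\le\tau\le4\eta$, this proves (6).

(b) By Lemma 11, either hypothesis gives $\omega(\sigma_{n_i})=O(n_i^{-\alpha}\ln(2n_i))$. Insert this in (7).

(c) Move each node to the nearest point of an $(\eta/\Lambda)$-net, and round each coefficient toward zero to a multiple of $\eta/m$. Each operation changes the sum by at most $\eta$. The number of resulting sums is at most
$$\big((2\Lambda/\eta)^D\cdot3m\Lambda/\eta\big)^m,$$
which is at most $2^{n-1}$ in the stated range of $n$. Hence $\epsilon_n\le\min(1,3\eta)$, and (a) applies after enlarging $C$. □

Define the *exponent* of a bounded sequence $z_n\ge0$ to be $\sup\{\alpha\ge0:z_n=O(n^{-\alpha})\}$. Fix any $\theta>0$, and let $E_n^{\mathbb R}$ be the worst-case error over $B$ of best approximation by sums $\sum_{i=1}^na_iJ_{t_i}$ with real coefficients satisfying $\sum_i|a_i|\le n^\theta$.

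**Corollary 15.** *For every kernel of finite capacity, the sequences $E_n$, $E_n^{\mathbb R}$, $\epsilon_n$ and $\sigma_n$ have the same exponent. In particular this holds for every Hölder continuous kernel on $\Omega\times T$, where $\Omega$ is a bounded set and $T$ is a compact path-connected set in Euclidean spaces.*

*Proof.* We show that the exponent does not decrease along the cycle $\epsilon_n,\ \sigma_n,\ E_n,\ E_n^{\mathbb R},\ \epsilon_n$. The first two steps are Lemma 11 and Theorem 14(b).

A sum admitted in $E_n$ has at most $5n+1$ terms, and the absolute values of its coefficients add up to less than 6. So $E_n^{\mathbb R}\le E_{\lfloor(n-1)/5\rfloor}$ for large $n$.

Finally, if $E_m^{\mathbb R}=O(m^{-\alpha})$ with $\alpha>0$, then Theorem 14(c) gives $\epsilon_n=O((n/\ln n)^{-\alpha})$. □

**Remark.** The numbers $\sigma_n$ are often easy to bound. If $J'$ is a kernel of rank at most $n$, the Frobenius norm estimate gives $\sigma_{2n}\le n^{-1/2}\sup|J-J'|$. Suppose, for example, that $J$ has finite capacity and that the functions $J(x,\cdot)$ are bounded in $C^r([0,1]^d)$. Piecewise polynomial approximation in $t$ and Theorem 14(b) then give
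$$E_n=O(n^{-1/2-r/d}\ln n).$$
This is the exponent obtained with real coefficients in [18].

## 6. Conclusion

For Hölder continuous kernels on compact path-connected domains, restricting the coefficients to $\pm1/n$, apart from one rounding term, costs at most logarithmic factors. It preserves every power rate attained by a continuous method, and for kernels of finite rank it allows exact representation. For continuous kernels, then, the exponent $1/2$ in [8] and [12] is not forced by the form of the coefficients.

Our nodes come from the Borsuk–Ulam theorem, and we give no efficient way to compute them. We also do not know whether the logarithm in Theorem 14(b) can be removed under the entropy hypothesis.
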